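# The Exact Latent Rate of Few-Step Discrete Flow Maps on Block Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete sampler that updates positions independently can create correlation by taking more steps or by sharing a latent across positions. Latent-Kernel Discrete Flow Maps (LKF) use both, but their capacity bounds concern a single step. We determine the exact tradeoff for every source made of $n$ independent, identically distributed blocks, with arbitrary dependence inside a block. The block length, vocabulary and step count $J$ are fixed, $n\to\infty$, and the denoiser is computationally unrestricted. The number of components has a sharp threshold $e^{nR_J}$: above this rate the total variation error can vanish, and below it the error tends to one. The rate $R_J$ is the entropy of a block minus the optimal length of a shortest path through the sampling times. At $J=1$ it is Wyner's common information. The formula is attained by a denoiser that sees only the current state and the latent, and it also gives the optimal frontier between generative perplexity and sequence entropy. For masked samplers with vocabulary size $V\ge2J$, the worst-case rate is exactly $\log(V/J)$ per token. On parity blocks of length $\ell$ under random unmasking, a second step lowers the rate per block from $(\ell-1)\log2$ to $\Theta(1/\ell)$, whereas matching the true intermediate transition still costs $\Theta(\ell)$.

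## 1 Introduction

Masked diffusion models generate many tokens per network call by drawing them independently given the current sequence (Austin et al. 2021; Sahoo et al. 2024). With few steps, dependent tokens are often drawn together. Ahmed et al. (2026) address this with LKF, which draws one of $M$ components at the start of a trajectory and conditions every step on it. They prove that one step carries at most $(L-1)\log M$ nats of total correlation on $L$ tokens, and that one step needs exponentially many components for parity.

The model is run for several steps, however, so the quantity of interest is the smallest $M$ that suffices **for a given source and a given number of steps**. Adding up one-step bounds does not determine it, for two reasons. First, a trajectory produces its own shared randomness. The pattern of positions revealed so far is random and visible to every position, so it can replace part of the latent. Second, this randomness can be lost. The denoiser sees the current sequence, which need not record how it was reached.

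We account exactly for both effects on sources made of independent blocks, such as concatenations of independent sentences of a fixed length. The sampler may coordinate all blocks in any way, yet the answer is a finite-dimensional optimization about a single block.

Our contributions are the following.

1. We prove a sharp threshold for the latent rate of every such source at every fixed $J$ (Theorem 1). It covers latents held for the whole trajectory and latents redrawn at each step, for masked and other finite-state samplers.
2. We determine the largest sequence entropy available at each latent rate, and hence the optimal reverse KL error per token (Theorem 2). The KL result extends to stationary Markov sources with positive transitions (Corollary 1).
3. We evaluate the threshold. For random unmasking on error-detecting sources with enough entropy at each step, it is $M=(\mathrm{PPL}/J)^{L+o(L)}$, where PPL is the per-token perplexity. For $V\ge2J$, the worst-case rate is $\log(V/J)$ per token even with a learned unmasking rule (Theorem 3).
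4. We analyze block versions of the two synthetic corpora of Ahmed et al. (Section 6). Matching transitions can cost an unboundedly larger rate than matching the output, and so can omitting reveal times from the state.

## 2 Related work

**Factorized samplers.** Lavenant and Zanella (2025), Chen, Cong and Li (2025) and Wainwright (2026) analyze unmasking schedules when tokens are drawn from their conditional marginals. Wen et al. (2026) treat adaptive orders in that setting, including permutation targets. Amin, Yin and Khanna (2026) show on two bits that a denoiser other than the Bayes one can generate better. We optimize over all denoisers and constrain only the output law.

**Latent kernels.** Di4C (Hayakawa et al. 2025) uses a mixture of products at each step and observes that unbounded mixtures are universal. Yoo et al. (2026) place extra randomness in the mask symbol. Ahmed et al. (2026) give the one-step bounds above. We are not aware of an earlier exact rate for general sources at several steps.

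**Common information.** The one-step problem is that of Wyner (1975), extended to several variables by Liu, Xu and Chen (2010). Yu and Tan (2018) give a strong converse for two variables. We use layered soft covering (Cuff 2013), the Jensen argument of Hou and Kramer (2013), and the change-of-measure converse of Tyagi and Watanabe (2020). Generating shared randomness and spending it later also appears in repeated games (Gossner and Tomala 2007), and our decoding step is in the spirit of decode-and-forward relaying (Cover and El Gamal 1979). The new ingredients are the shortest-path formula and a rule for choosing which parts of the past to decode.

## 3 Preliminaries and background

**Setup.** A sequence has $L=n\ell$ tokens from a vocabulary $\mathcal V$ of size $V\ge2$. The target is $p^{\otimes n}$, where $p$ is any law on $\mathcal X=\mathcal V^\ell$. Bold symbols denote vectors of $n$ blocks. Logarithms are natural, and $\mathsf h$ is the binary entropy.

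**Architectures.** A $J$-step architecture consists of finite sets of block states
$$\mathcal Y_0=\{y_0\},\ \mathcal Y_1,\ \dots,\ \mathcal Y_J=\mathcal X$$
and, for each $y\in\mathcal Y_j$ with $j<J$, a nonempty compact set $\mathcal K_j(y)$ of allowed laws on $\mathcal Y_{j+1}$. Our main examples start from the all-mask block and never change a revealed token.

- **Random reveal.** Each position is revealed at an independent time, equal to $j$ with probability $\delta_j>0$. Tokens revealed together are drawn independently from laws chosen by the denoiser. Unless stated otherwise $\delta_j=1/J$, as in LKF.
- **Learned reveal.** The denoiser also chooses each position's reveal probability, which must be one at the last step.
- **Time stamps.** In either case, the states before time $J$ may also record when each token was revealed.

The definition also includes independent remasking, finitely many mask symbols, and uniform-state diffusion with its initial noise counted as a step.

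**Samplers.** An $(M,N)$-sampler first draws a *held* latent $K\in[M]$. In state $\mathbf Y_j$ it draws a *fresh* latent $K_j\in[N]$ from any law depending on $(j,K,\mathbf Y_j)$. It then chooses a law in $\mathcal K_j(Y_{j,m})$ for each block $m$, as an arbitrary function of
$$Z_j=(K,\mathbf Y_j,K_j)$$
and the indices $j,m$. The blocks of $\mathbf Y_{j+1}$ are drawn independently from these laws. We write $Q$ for the law of the output $\mathbf X=\mathbf Y_J$.

With $N=1$ this is a single LKF rollout. With $M=1$ it is a composition of mixture kernels. The sampler has *rates* $(R,r)$ if $M\le e^{nR}$ and $N\le e^{nr}$.

## 4 Method

### 4.1 Plans and checkpoints

A **plan** describes one block as though shared randomness were free. It consists of finite-valued random variables
$$W_{-1},\ Y_0=y_0,\ W_0,\ Y_1,\ \dots,\ W_{J-1},\ Y_J=X$$
such that, for $0\le j<J$,

1. $W_j$ determines $(W_{j-1},Y_j)$, and
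2. the law of $Y_{j+1}$ given $W_j$ lies in $\mathcal K_j(Y_j)$ almost surely.

Thus $W_j$ is the context that controls step $j+1$. For a set of **checkpoints** $A=\{i_1<\dots<i_s\}\subseteq\{0,\dots,J-1\}$, put $i_0=-1$, $i_{s+1}=J$ and
$$C(A)=\sum_{u=0}^{s}H(Y_{i_{u+1}}\mid W_{i_u}).\tag{1}$$
The **latent rate** is
$$R_J(p;r)=H(p)-\max_{\text{plans with }X\sim p}\ \min_A\big\{C(A)+r|A|\big\}.\tag{2}$$
It is $+\infty$ if no plan has output $p$. It is nonnegative because $C(\varnothing)\le H(p)$. We abbreviate $R_J(p)=R_J(p;0)$.

One can describe a sampler's output by giving its held latent, its state and fresh latent at each checkpoint, and then its final state. The term $C(A)+r|A|$ is the cost per block of everything after the held latent. Every $A$ therefore bounds the output entropy. The best bound is a shortest path from $-1$ to $J$.

### 4.2 Decode or forget

A plan remembers its whole past, and a sampler does not. To implement a plan we maintain a stack $B_j$ of remembered times. Start with $B_{-1}=\{-1\}$ and $v_{-1}=0$, and for $j=0,\dots,J$ let
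$$\lambda_j^*=\min_{i\in B_{j-1}}\{v_i+H(Y_j\mid W_i)\}.\tag{3}$$
For $j<J$, let $\pi(j)$ be the **earliest** minimizer and set
$$B_j=\{i\in B_{j-1}:i\le\pi(j)\}\cup\{j\},\qquad v_j=\lambda_j^*+r.\tag{4}$$

At time $j$, the sampler decodes its remembered states up to time $\pi(j)$ from the current sequence. It forgets the later ones and reads a replacement context from a fixed table. We prove that the retained states are decodable with high probability, and that forgetting the others does not shorten the shortest path.

## 5 Theoretical analysis

We first show that (2) is finite-dimensional. We then prove that it is the threshold, describe the error below the threshold, and evaluate it for masked samplers.

**Proposition 1 (Bounded plans).** *Let $d=\sum_j|\mathcal Y_j|+(J+2)^2$. If some plan has output $p$, the maximum in (2) is attained by a plan in which $W_{-1}$ takes at most $d$ values and each $W_j$ takes at most $d$ values given $(W_{j-1},Y_j)$.* Proof in Appendix A.1.

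**Theorem 1 (Sharp threshold).** *Fix an architecture, a block law $p$, and $R,r\ge0$.*

*(a) If $R>R_J(p;r)$, there are samplers of rates $(R,r)$ with $\mathrm{TV}(Q,p^{\otimes n})\to0$.*

*(b) If $R<R_J(p;r)$, there is $c>0$ such that, for all large $n$, every sampler of rates $(R,r)$ has $\mathrm{TV}(Q,p^{\otimes n})\ge1-e^{-cn}$.*

Proof in Appendices A.2 and A.3.

For one factorized step and $r=0$, formula (2) becomes $\min I(W_0;X)$ over variables that make the tokens conditionally independent. This is Wyner's theorem.

**Quality and diversity.** Let $\bar q$ be the average of the $n$ block marginals of $Q$. Generative perplexity under the judge $p^{\otimes n}$ depends only on $\bar q$, so the next theorem gives its optimal tradeoff against sequence entropy.

**Theorem 2 (Entropy frontier).** *Fix an architecture and $R,r\ge0$, and put $F(q)=H(q)-[R_J(q;r)-R]_+$.*

*(a) For every $n$, every sampler of rates $(R,r)$ satisfies $H(Q)\le nF(\bar q)$.*

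*(b) If $R_J(q;r)<\infty$, there are such samplers, supported on $(\operatorname{supp}q)^n$, with $\bar q\to q$ and $\liminf H(Q)/n\ge F(q)$.*

*Consequently, over samplers of rates $(R,r)$,*
$$\lim_{n\to\infty}\inf_Q\frac{\mathrm{KL}(Q\|p^{\otimes n})}{n}=D(p;R,r):=\inf_q\big\{\mathrm{KL}(q\|p)+[R_J(q;r)-R]_+\big\}.\tag{5}$$
Proof in Appendix A.4.

**Corollary 1 (Stationary sources).** *Fix one of the masked architectures of Section 3. Let $P$ be a stationary source with positive word probabilities such that $|\log P(xy)-\log P(x)-\log P(y)|\le c$ for all words $x,y$. Write $P_L$ for its law on $L$ tokens. For $\rho,\sigma\ge0$, let $d_L$ be the infimum of $\mathrm{KL}(Q\|P_L)$ over samplers with $M\le e^{\rho L}$ and $N\le e^{\sigma L}$. Then $d_L/L$ converges, and for every $\ell$,*
$$\Big|\lim_L\frac{d_L}{L}-\frac{D(P_\ell;\ell\rho,\ell\sigma)}{\ell}\Big|\le\frac c\ell.$$
*The hypothesis holds for every stationary finite-order Markov source with positive transitions.* Proof in Appendix A.4.

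**Steps divide the perplexity.** Call $p$ *error-detecting* if distinct words in its support differ in at least two positions. Under random reveal, let $S_j$ be the set of positions revealed by time $j$. For $X\sim p$ independent of these sets, let
$$\beta_j=H(X_{S_j}\mid X_{S_{j-1}},S_1,\dots,S_J).$$
Thus $e^{J\beta_j/\ell}$ is the perplexity of the tokens revealed at step $j$ of the uniform schedule.

**Theorem 3 (Closed forms).**

*(a) Under random reveal, if $p$ is error-detecting and $e^{J\beta_j/\ell}\ge2J$ for every $j$, then*
$$R_J(p)=H(p)-\ell\log J.$$
*The threshold is therefore $M=(\mathrm{PPL}/J)^{L+o(L)}$, where $\mathrm{PPL}=e^{H(p)/\ell}$.*

*(b) If $V\ge2J$, then under random or learned reveal, with or without time stamps,*
$$\sup_{\ell,p}\frac{R_J(p)}{\ell}=\log\frac VJ.$$

Proof in Appendix A.5.

For example, part (a) applies to the uniform law on words with sum zero modulo $V$ whenever $V^{1-J/\ell}\ge2J$, since there $\beta_j\ge(\ell/J-1)\log V$.

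## 6 Synthetic corpora with known correlation

We now take each block from one of the synthetic corpora of Ahmed et al. (2026), under random reveal. Proofs are in Appendix A.6.

**Proposition 2 (Hidden agreement).** *Let $p$ be uniform on the constant words of length $\ell\ge2$. Suppose $J\ge2$ and $\ell\,\mathsf h(1/J)\ge\log V$. With $a=\max\{1-(1-1/J)^\ell,\,1/V\}$,*
$$R_J(p)=a\log(aV)+(1-a)\log\frac{(1-a)V}{V-1}.$$

**Proposition 3 (Parity).** *Let $p$ be uniform on the even-parity words of length $\ell\ge3$. Then*
$$R_1(p)=(\ell-1)\log2,\qquad R_2(p)=\Theta(1/\ell).$$
*In contrast, if the first transition of a two-step sampler matches the true partially masked law with vanishing total variation error, then its rates satisfy $R+r\ge(\ell/2-2^{-\ell})\log2$.*

The one-step parity obstruction thus nearly disappears at two steps. To realize this gain, a sampler must depart from the true transitions, which are the targets of likelihood training.

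**Proposition 4 (Time stamps).** *Take parity with $\ell\ge3$ and $J\ge41$, and use the schedule $\delta_1=\dots=\delta_{J-1}=1/(10(J-1))$, $\delta_J=9/10$. Without time stamps, $R_J(p)\ge0.29\,\ell-\log2$. With time stamps, $R_J(p)\le\ell\delta_1\log2$.*

**Limitations.** These results concern representation. Our denoisers use exponentially large tables, and we give no training guarantee. The threshold is asymptotic in $n$ with $\ell,V,J$ fixed, and Theorem 1 does not decide the case $R=R_J(p;r)$. For dependent blocks we obtain only the per-token KL statement of Corollary 1. Selection among finished rollouts, as in best-of-$M$ decoding, is not covered.

## 7 Conclusion

For independent, identically distributed blocks, one shortest-path formula determines the latent rate that a fixed-step sampler needs and the entropy it loses below that rate. Randomness from earlier steps can replace the latent to the extent that the trajectory carries it to the output. The formula shows that both the training target and the information kept in the state can change the required rate by an unbounded factor.

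## Appendix A: Proofs

### A.1 Proof of Proposition 1 (bounded plans)

A *pre-plan* satisfies condition 1 of Section 4.1 but not necessarily condition 2. Its *defect* is
$$\Delta=\sum_{j=0}^{J-1}\mathbb E\min_{\kappa\in\mathcal K_j(Y_j)}\mathrm{TV}\big(\mathrm{Law}(Y_{j+1}\mid W_j),\kappa\big).$$
It is a plan exactly when $\Delta=0$. Its *profile* consists of the law of $X$, the defect, and all entropies $H(Y_l\mid W_i)$ with $i<l$.

**Lemma 1.** *Every profile is realized with the branching bound $d$ of Proposition 1, and the set of profiles is compact.*

*Proof.* View a pre-plan as a tree. Fix a value of $(W_{j-1},Y_j)$, or the root when $j=-1$. To each child value $w$ of $W_j$, attach the vector consisting of

- the laws of $Y_l$ given $W_j=w$, for $l>j$,
- the entropies $H(Y_l\mid W_i,W_j=w)$, for $j\le i<l$, and
- the expected sum, given $W_j=w$, of the defect terms with index at least $j$.

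This vector has fewer than $d$ coordinates. By Carathéodory's theorem, we can reweight the children so that at most $d$ remain and the mean vector is unchanged. Keep their subtrees as they are. The law of every $Y_l$ given an earlier context is preserved, as are the averages of all later entropy and defect terms. Hence the profile is preserved.

Do this at every node, starting from the root. Trees with branching at most $d$ are parameterized by a finite product of simplices, on which the profile is continuous. ∎

The profiles with $\Delta=0$ and $X\sim p$ form a compact set, and the objective in (2) is continuous on it. This proves Proposition 1.

### A.2 Proof of Theorem 1(b) (converse)

**Lemma 2 (Checkpoint bound).** *Suppose $Z_0,\dots,Z_{J-1},\mathbf X$ is a Markov chain, where $Z_j=(K,\mathbf Y_j,K_j)$, $K\in[M]$, $K_j\in[N]$ and $\mathbf X=\mathbf Y_J$. For an independent uniform block index $m$, put*
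$$W_{-1}=(m,K),\qquad W_j=(m,Z_0,\dots,Z_j),\qquad Y_j=Y_{j,m}.$$
*This is a pre-plan, and it is a plan if the chain comes from a sampler. For every $A$,*
$$H(\mathbf X)\le\log M+|A|\log N+nC(A).$$

*Proof.* The first claims follow from the definitions. Put $Z_{-1}=K$. The chain rule for $H(K,Z_{i_1},\dots,Z_{i_s},\mathbf X)$ gives
$$H(\mathbf X)\le\log M+s\log N+\sum_{u=0}^sH(\mathbf Y_{i_{u+1}}\mid Z_{i_u}).$$
For $i<l$, subadditivity and the Markov property give
$$H(\mathbf Y_l\mid Z_i)\le\sum_mH(Y_{l,m}\mid Z_i)=\sum_mH(Y_{l,m}\mid Z_{-1},\dots,Z_i)=nH(Y_l\mid W_i).\qquad∎$$

Suppose the conclusion of Theorem 1(b) fails. Then along some sequence $n\to\infty$ there are samplers with
$$\eta:=1-\mathrm{TV}(Q,p^{\otimes n})=\sum_{\mathbf x}\min\{Q(\mathbf x),p^{\otimes n}(\mathbf x)\}=e^{-o(n)}.$$
Let $\mathbb P$ be the trajectory law, and define $\mathbb P'$ by the density $\eta^{-1}\min\{1,p^{\otimes n}(\mathbf X)/Q(\mathbf X)\}$. This density depends only on the endpoint, so the trajectory remains Markov. Its output law is $Q'=\min\{Q,p^{\otimes n}\}/\eta$. Hence both $\mathrm{KL}(\mathbb P'\|\mathbb P)$ and $\mathrm{KL}(Q'\|p^{\otimes n})$ are at most $\log(1/\eta)=o(n)$.

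Form the pre-plan of Lemma 2 under $\mathbb P'$. Let $\kappa_{j,m}(Z_j)$ be the original sampler's law for block $m$. The KL chain rule and superadditivity against a product measure give
$$\sum_j\mathbb E'\,\mathrm{KL}\big(\mathrm{Law}'(Y_{j+1}\mid W_j)\,\big\|\,\kappa_{j,m}(Z_j)\big)\le\frac{\log(1/\eta)}n\to0.$$
By Pinsker's inequality, the defect tends to zero.

Likewise, the average block marginal $q'$ of $Q'$ satisfies $\mathrm{KL}(q'\|p)\to0$. Therefore
$$\frac{H(Q')}n=\sum_xq'(x)\log\frac1{p(x)}-\frac{\mathrm{KL}(Q'\|p^{\otimes n})}n\to H(p).$$
By Lemma 1, a subsequence of the profiles converges to the profile of a plan with $X\sim p$. By Lemma 2, this plan satisfies $H(p)\le R+r|A|+C(A)$ for every $A$. Thus $R_J(p;r)\le R$, a contradiction. ∎

### A.3 Proof of Theorem 1(a) (construction)

Theorem 1(a) follows by applying the next lemma to an optimal plan.

**Lemma 3.** *Fix $r\ge0$ and a plan with $X\sim q$, and put $\Lambda=\min_A\{C(A)+r|A|\}$. Suppose $N=\lfloor e^{nr}\rfloor$ and $\liminf n^{-1}\log M>H(q)-\Lambda$. Then there are $(M,N)$-samplers with uniform $K$, supported on $(\operatorname{supp}q)^n$, such that $\mathrm{TV}(Q,q^{\otimes n})\to0$.*

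*Proof.* Write $P$ for the law of the plan and $c(i,j)=H(Y_j\mid W_i)$. A superscript $n$ denotes the product of a kernel over the blocks.

Use the stack (3)–(4). A removed time never returns, so
$$B_j=B_{\pi(j)}\cup\{j\},\qquad i\in B_j\ \Rightarrow\ B_i=B_j\cap[-1,i]\ \text{ and }\ i\in B_l\text{ for }i\le l\le j.\tag{6}$$
For $A=B_i\setminus\{-1\}$ we have $v_i+c(i,J)=C(A)+r|A|$. Hence $\lambda_J^*\ge\Lambda$.

**Step 1: a process that forgets.** Draw $\tilde W_{-1}$ with the law of $W_{-1}$, and set $\tilde Y_0=y_0$. For $0\le j<J$, given the past, draw successively
$$\tilde W_j\sim P(W_j\mid W_{\pi(j)}=\tilde W_{\pi(j)},\,Y_j=\tilde Y_j),\qquad\tilde Y_{j+1}\sim P(Y_{j+1}\mid W_j=\tilde W_j).\tag{7}$$

We claim that $((\tilde W_i)_{i\in B_j},\tilde Y_{j+1})$ has the same law as $((W_i)_{i\in B_j},Y_{j+1})$. This holds for $j=-1$. If it holds for $j-1$, then $((\tilde W_i)_{i\in B_{\pi(j)}},\tilde Y_j)$ has the correct law. In the plan each context determines all earlier variables, so both draws in (7) use the correct conditional laws. The claim follows.

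Write $\tilde P$ for the law of (7) and $\tilde c(i,j)=H(\tilde Y_j\mid\tilde W_i)$. The claim has three consequences:

- $\tilde Y_J\sim q$.
- If $i\in B_{j-1}$, then $(\tilde W_i,\tilde Y_j)$ has the law of $(W_i,Y_j)$, so $\tilde c(i,j)=c(i,j)$.
- $\tilde W_j$ determines $(\tilde W_i)_{i\in B_j}$. By (6), the future depends on the past only through $\tilde W_j$.

**Step 2: forgetting creates no shortcut.** We claim that for all $-1\le i<j\le J$ there is $i^*\in B_i\cap B_{j-1}$ with
$$v_i+\tilde c(i,j)\ge v_{i^*}+c(i^*,j).\tag{8}$$
We induct on $i$. If $i\in B_{j-1}$, which includes the case $i=-1$, take $i^*=i$.

Otherwise, let $l<j$ be the time at which $i$ is removed, and put $i'=\pi(l)$. Then $i'<i$, both belong to $B_{l-1}$, and $i'\in B_i$. We have
$$\begin{aligned}v_i-v_{i'}&\ge c(i',l)-c(i,l)=I(\tilde W_i;\tilde Y_l\mid\tilde W_{i'})\\&\ge I(\tilde W_i;\tilde Y_j\mid\tilde W_{i'})=\tilde c(i',j)-\tilde c(i,j).\end{aligned}$$
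The first inequality is the minimality of $\pi(l)$. The equalities hold because $\tilde W_i$ determines $\tilde W_{i'}$. The second inequality is data processing: given $(\tilde W_{i'},\tilde Y_l)$, the context $\tilde W_l$ and everything after it are independent of $\tilde W_i$. Applying the induction hypothesis to $i'$ proves (8), since $B_{i'}\subseteq B_i$.

Now fix $j$. For $A=\{i_1<\dots<i_s\}\subseteq\{0,\dots,j-1\}$, put $i_0=-1$, $i_{s+1}=j$ and
$$\lambda_j(A)=rs+\sum_{u=0}^s\tilde c(i_u,i_{u+1}).$$
By (8), $v_{i_{u+1}}\le v_{i_u}+\tilde c(i_u,i_{u+1})+r$ for $u<s$. Summing and using (8) again gives
$$\lambda_j(A)\ge v_{i_s}+\tilde c(i_s,j)\ge\lambda_j^*.\tag{9}$$

If $j<J$ and $\pi(j)\notin B_{i_s}$, the last inequality is **strict**. Indeed, let $i^*$ be supplied by (8) for $i=i_s$. If $i^*\ge\pi(j)$, then (6) would give $\pi(j)\in B_{i^*}\subseteq B_{i_s}$. So $i^*$ precedes the earliest minimizer in (3).

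**Step 3: random tables.** An *address* at level $-1$ is an element of $[M]$. An address at level $j\ge0$ is a triple $(\alpha,\mathbf y,k')$, where $\alpha$ is an address at level $\pi(j)$, $\mathbf y\in(\operatorname{supp}Y_j)^n$ and $k'\in[N]$. We call $\alpha$ its parent.

Assign to each address an entry $\omega$ consisting of $n$ contexts. At level $-1$, all coordinates of all entries are independent copies of $W_{-1}$. Given the earlier levels, draw all coordinates at level $j$ independently by
$$\omega(\alpha,\mathbf y,k')_m\sim P\big(W_j\mid W_{\pi(j)}=\omega(\alpha)_m,\ Y_j=y_m\big).$$
If this conditioning event is null, condition only on $Y_j=y_m$.

Consider first an auxiliary *stack sampler*, which has memory. It draws all latents uniformly and forms the addresses $\alpha_{-1}=K$ and $\alpha_j=(\alpha_{\pi(j)},\mathbf Y_j,K_j)$. With $\Omega_j=\omega(\alpha_j)$, it draws $\mathbf Y_{j+1}\sim P^n(\cdot\mid\Omega_j)$.

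Fix $j$. Let $\mathcal S$ consist of the realized trajectory up to $\mathbf Y_j$ and the entries $\Omega_{-1},\dots,\Omega_{j-1}$. The probability of a trajectory depends only on its own entries, and its set of addresses is closed under taking parents. Two facts follow.

- Averaged over the tables, the block coordinates of the realized states and entries are $n$ independent copies of (7).
- Given $\mathcal S$, every other entry is still generated from its parent by the original rule.

Now consider all trajectories that use the realized held latent $K$ and end at the realized $\mathbf Y_j$. Let $G_A$ be the total probability, given the tables, of those whose addresses equal the realized ones at exactly the levels $A\cup\{-1\}$. If $G_A>0$, then $B_i\subseteq A\cup\{-1\}$ for each $i\in A$. We claim that
$$\mathbb E[G_A\mid\mathcal S]\le\frac{b_A}M,\qquad b_A=N^{-s}\prod_{u=0}^s\tilde P^n(\mathbf Y_{i_{u+1}}\mid\Omega_{i_u}).\tag{10}$$

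A trajectory counted by $G_A$, with states $\mathbf y_l$, has conditional expected probability
$$\frac1{MN^j}\sum_{(\mathbf w_l)_{l\notin A}}\ \prod_{l\notin A}P^n(\mathbf w_l\mid\mathbf w_{\pi(l)},\mathbf y_l)\ \prod_{l=0}^{j-1}P^n(\mathbf y_{l+1}\mid\mathbf w_l),$$
where $0\le l<j$ and $\mathbf w_l=\Omega_l$ on $A\cup\{-1\}$. For an upper bound, sum this expression over all states and fresh latents at the times outside $A$. The fresh latents contribute $N^{j-s}$.

For $i_u<l<i_{u+1}$, property (6) shows that either $\pi(l)>i_u$ or $\pi(l)\in B_{i_u}$. In the latter case $\mathbf w_{\pi(l)}=\Omega_{\pi(l)}$, which $\Omega_{i_u}$ determines. The sum therefore factors over the intervals between checkpoints. Each factor is the probability that $n$ copies of (7) move from $\Omega_{i_u}$ to $\mathbf Y_{i_{u+1}}$. This proves (10).

By the law of large numbers,
$$-n^{-1}\log b_A\to\lambda_j(A)\quad\text{in probability}.\tag{11}$$

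**Step 4: the stack sampler has the right output.** Take $j=J$, and let $Q_\omega$ be the output law given the tables. Given $\mathcal S$, the held latents other than $K$ contribute at most $q^{\otimes n}(\mathbf X)$ to the expectation of $Q_\omega(\mathbf X)$. Jensen's inequality and (10) give, for $0<\theta\le1$,
$$\mathbb E\,\mathrm{KL}(Q_\omega\|q^{\otimes n})\le\mathbb E\log\Big(1+\sum_A\frac{b_A}{Mq^{\otimes n}(\mathbf X)}\Big)\le\frac1\theta\sum_A\mathbb E\Big(\frac{b_A}{Mq^{\otimes n}(\mathbf X)}\Big)^\theta.$$
The expectation indexed by $A$ equals $(MN^{|A|})^{-\theta}(\mathbb Ee^{\theta\xi_A})^n$, where $\xi_A$ is a bounded single-block variable with mean $H(q)-\lambda_J(A)+r|A|$. By (9), $\lambda_J(A)\ge\Lambda$. The hypothesis on $M$ thus makes every term exponentially small for a sufficiently small fixed $\theta$. By Pinsker's inequality, $\mathbb E\,\mathrm{TV}(Q_\omega,q^{\otimes n})\to0$.

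**Step 5: the stack can be decoded.** Fix $j<J$. We show that, given the tables, $(K,\mathbf Y_j)$ determines $\alpha_{\pi(j)}$ with probability tending to one. This is immediate if $\pi(j)=-1$.

Otherwise, the posterior mass of the incorrect addresses is
$$\sum_{A\not\ni\pi(j)}G_A\Big/\sum_AG_A.$$
Every nonzero term in the numerator has $\pi(j)\notin B_{i_s}$, so (9) is strict for it. By (10), (11) and Markov's inequality, there is $\epsilon>0$ such that the numerator is at most $M^{-1}e^{-n(\lambda_j^*+2\epsilon)}$ with probability tending to one.

The denominator is at least $\mu(\alpha_{\pi(j)},\mathbf Y_j)$, where $\mu$ is the law of this pair given the tables. Put $A^*=B_{\pi(j)}\setminus\{-1\}=\{i_1<\dots<i_s\}$. Define a second law $g$ on such pairs by drawing the latents uniformly and moving directly from each time $i_u$ to $i_{u+1}$. The move uses the kernel $P(Y_{i_{u+1}}\mid W_{i_u})$ at the current table entry.

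For any two laws,
$$\mu\{\mu<e^{-n\epsilon/2}g\}\le e^{-n\epsilon/2}.$$
At the realized pair, $g=b_{A^*}/M$. Also $\lambda_j(A^*)=\lambda_j^*$. By (11), the denominator is at least $M^{-1}e^{-n(\lambda_j^*+\epsilon)}$ with probability tending to one.

The posterior mass of the true address therefore tends to one in probability. Hence the most likely address $\hat\alpha(K,\mathbf Y_j)$ is correct with probability tending to one.

**Step 6: removing the memory.** At time $j$, the actual sampler draws $K_j$ uniformly and uses the entry
$$\omega\big(\hat\alpha(K,\mathbf Y_j),\mathbf Y_j,K_j\big).$$
Here $\hat\alpha$ is defined arbitrarily on states that the stack sampler never reaches.

For fixed tables, this entry depends only on $Z_j$. Even after a decoding error, its $m$th coordinate is a positive-probability value of $W_j$ whose state is $Y_{j,m}$. So every transition is allowed, and each block stays in the support of the corresponding plan variable.

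Couple this sampler with the stack sampler until the first decoding error. Steps 4 and 5 give $\mathbb E\,\mathrm{TV}(Q,q^{\otimes n})\to0$. For each $n$, fix tables that do at least as well as this expectation. ∎

### A.4 Proofs of Theorem 2 and Corollary 1 (entropy frontier)

For (a), subadditivity gives $H(Q)\le nH(\bar q)$. Lemma 2 gives $H(Q)\le n(R+H(\bar q)-R_J(\bar q;r))$. The smaller of these bounds is $nF(\bar q)$.

For (b), fix $\epsilon>0$ and put $M=\lfloor e^{nR}\rfloor$ and $T=\lceil e^{n([R_J(q;r)-R]_++\epsilon)}\rceil$. Lemma 3 gives a sampler with $MT$ equally likely held components and $\mathrm{TV}(Q,q^{\otimes n})\to0$. By continuity of entropy, $H(Q)=nH(q)+o(n)$.

Split the components into $T$ groups of size $M$. Each group is a sampler of rates $(R,r)$, with output law $Q_t$, and
$$\frac1T\sum_tH(Q_t)\ge H(Q)-\log T=n(F(q)-\epsilon)-o(n).$$
Under $Q$, the empirical block law converges to $q$ in probability. So all but a vanishing fraction of the groups have $\bar q_t$ within $o(1)$ of $q$. All entropies lie in $[0,n\log|\mathcal X|]$, so one of those groups has entropy at least $n(F(q)-\epsilon)-o(n)$. Letting $\epsilon\to0$ slowly proves (b).

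Equation (5) follows from (a), (b) and the identity
$$\mathrm{KL}(Q\|p^{\otimes n})=n\,\mathrm{KL}(\bar q\|p)+nH(\bar q)-H(Q).\qquad∎$$

For the corollary, running two samplers side by side gives $d_{L+L'}\le d_L+d_{L'}+c$. The limit exists by Fekete's lemma. The masked samplers on $n\ell$ tokens do not depend on how the tokens are grouped into blocks. Since $|\log P_{n\ell}-\log P_\ell^{\otimes n}|\le(n-1)c$, equation (5) gives the stated bound.

For a Markov source of order $k$ with transition probabilities at least $\epsilon$, changing the preceding context changes the probability of any word by a factor at most $\epsilon^{-k}$. Both $P(y)$ and $P(y\mid x)$ are averages over contexts, so $c=k\log(1/\epsilon)$ suffices. ∎

### A.5 Proof of Theorem 3 (closed forms)

**Error detection forces deterministic tokens.** Under random reveal, all remaining positions have positive probability of being revealed in the same step. In a plan with $X\sim p$, every combination of possible tokens must therefore complete the state to a word in $\operatorname{supp}p$.

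If $p$ is error-detecting, every token law given $W_j$ is thus a point mass. We call the completed word the *proposal*. Only the reveal pattern contributes to $H(Y_{j+1}\mid W_j)$, so
$$C(\{0,\dots,J-1\})=H(S_1,\dots,S_J)=\ell\log J.$$
Hence $R_J(p)\ge H(p)-\ell\log J$.

**An upper bound for every source.** Define the *posterior plan* as follows. Take $W_{-1}$ constant. Let $W_j$ add a fresh proposal, drawn from $p$ conditioned on the revealed tokens, and reveal from this proposal at step $j+1$. Then $X\sim p$ is independent of the reveal times, and $\sum_j\beta_j=H(p)$.

For $0\le i<l$, separate the mask from the tokens, and condition the tokens on all reveal times. This gives
$$H(Y_l\mid W_i)\ge H(S_l\mid S_i)+\sum_{t=i+2}^l\beta_t.$$
Also $H(Y_l\mid W_{-1})=H(S_l)+\sum_{t\le l}\beta_t$. The masks form a Markov chain, so summing along the checkpoints yields
$$H(p)-C(A)\le\sum_{i\in A}\beta_{i+1}-H\big((S_i)_{i\in A}\big).\tag{12}$$

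Suppose $A\ne\varnothing$ and put $b=J-|A|$. The checkpoints cut $[J]$ into nonempty intervals whose lengths $g$ satisfy $\sum(g-1)\le b$. The function $x\mapsto(x+1)\log(x+1)$ is increasing and convex, and vanishes at zero. For $J\ge2$, it follows that
$$\sum g\log g\le(b+1)\log(b+1)\le b\,\frac{J\log J}{J-1}\le b\log(2J).$$
The bound $\sum g\log g\le b\log(2J)$ is trivial for $J=1$. Therefore
$$H\big((S_i)_{i\in A}\big)=\ell\log J-\frac\ell J\sum g\log g\ge\ell\log J-\frac{b\ell}J\log(2J).$$
Substituting in (12), and noting that $C(\varnothing)=H(p)$, we obtain
$$R_J(p)\le\sum_{j=1}^J\max\Big\{\beta_j,\frac\ell J\log(2J)\Big\}-\ell\log J.$$

This proves (a). Since $\beta_j\le(\ell/J)\log V$, it also proves the upper bound in (b). Learned reveal only adds plans, and time stamps can only increase $C(A)$.

**A lower bound for learned reveal.** Let $V$ divide $\ell$, and let $p$ be uniform on the words that use each token exactly $\ell/V$ times. This is the largest of at most $(\ell+1)^V$ type classes, so $H(p)\ge\ell\log V-V\log(\ell+1)$.

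Take any plan with $X\sim p$ and a positive-probability context with $u$ masked positions. Call a pair $(i,a)$ *live* if the next step can reveal token $a$ at position $i$. All live pairs with the same token can occur together, so they cannot outnumber the missing copies of that token. There are thus at most $u$ live pairs.

Their indicators determine the next state. If the expected number of reveals is $z$, subadditivity and concavity bound the entropy of this step by $u\,\mathsf h(z/u)$.

Let $u_j$ be the expected number of masked positions at time $j$, and put $z_j=u_j-u_{j+1}$. The function $u\,\mathsf h(z/u)$ is jointly concave, so
$$C(\{0,\dots,J-1\})\le\sum_{j<J}u_j\,\mathsf h(z_j/u_j)=\sum_{j<J}z_j\log\frac\ell{z_j}\le\ell\log J.$$
This holds with or without time stamps, and includes random reveal. Letting $\ell\to\infty$ proves (b). ∎

### A.6 Proofs of Propositions 2–4 (synthetic corpora)

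Both corpora are error-detecting, so every plan uses proposals. In addition, if $i$ is the first positive element of $A$, then $S_i$ is independent of $W_0$, and
$$C(A)\ge H(S_i).\tag{13}$$

**Hidden agreement.** Put $a_0=1-(1-1/J)^\ell$. Given $W_0$, the output equals the first proposal with probability at least $a_0$. Hence
$$C(\{0\})=H(X\mid W_0)\le\mathsf h(a)+(1-a)\log(V-1).$$

To attain this, take $W_{-1}$ constant and a uniform first proposal. If the first step reveals nothing, keep that proposal with probability $(a-a_0)/(1-a_0)$, and otherwise replace it by a uniformly chosen different constant word. Make no other changes to the proposal.

Then $X\sim p$ by symmetry, and the displayed bound is an equality. Also $C(\varnothing)=\log V$, and by (13) every remaining $A$ has $C(A)\ge\ell\,\mathsf h(1/J)\ge\log V$. Subtracting $C(\{0\})$ from $\log V$ proves Proposition 2. ∎

**Parity.** For $J=1$, $W_0$ determines $X$, so $R_1(p)=H(p)$.

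For $J=2$, equation (13) gives $C(A)\ge\ell\log2>H(p)$ whenever $1\in A$. Since $C(\varnothing)\ge C(\{0\})$, the rate $R_2(p)$ is the minimum of $H(p)-H(X\mid W_0)$ over plans.

Let $T$ be the set still masked after the first step. It is a uniform subset of $[\ell]$, independent of $W_0$. Let $E$ be the set on which $X$ differs from the first proposal. Then $E\subseteq T$ and $|E|$ is even. With $\nu$ uniform on the even sets,
$$H(p)-H(X\mid W_0)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(E\mid W_0)\,\|\,\nu\big).$$

For the lower bound, put $\zeta=\ell-2|E|$. Since $|T|$ is odd with probability $1/2$, we have $\mathbb E[\zeta\mid W_0]\ge1$. Also $\mathbb E_\nu e^{t\zeta}=\cosh^\ell t+\sinh^\ell t$. The variational formula for KL at $t=1/\ell$ gives
$$R_2(p)\ge\frac1\ell-\ell\log\cosh\frac1\ell-\tanh^\ell\frac1\ell\ge\frac1{2\ell}-\ell^{-\ell}.$$

For the upper bound, draw the first proposal from $p$. Let $E=T$ if $|T|$ is even, and otherwise delete a uniform element of $T$. This choice is part of $W_1$. The set $E$ is independent of the first proposal, so $X\sim p$.

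Each even set of size $k$ has probability $2^{-\ell}\big(1+\frac{\ell-k}{k+1}\big)$. Its density relative to $\nu$ is therefore
$$f=\frac{\ell+1}{2(k+1)}=1+\frac{\zeta-1}{2(k+1)}.$$
Under $\nu$, we have $\mathbb E(\zeta-1)^2=\ell+1$, and Hoeffding's inequality gives $\Pr(k<\ell/4)\le2e^{-\ell/8}$. Since $|f-1|\le\ell$ and KL is at most $\chi^2$,
$$R_2(p)\le\mathbb E_\nu(f-1)^2\le\frac{4(\ell+1)}{\ell^2}+2\ell^2e^{-\ell/8}=O(1/\ell).$$

Finally, regard the first transition as a one-step architecture whose target is the true law of $Y_1$. The proof of Theorem 1 applies to any finite output set. Fully revealed blocks must have even parity, so every plan again uses proposals, and $H(Y_1\mid W_0)=H(S_1)$. The target has entropy $H(S_1)+\beta_1$, where $\beta_1=(\ell/2-2^{-\ell})\log2$. Theorem 1(b), with $A=\{0\}$ in (2), forces $R+r\ge\beta_1$. This proves Proposition 3. ∎

**Time stamps.** Without stamps, take $A=\{J-1\}$. The last proposal determines $X$, so
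$$C(A)\le H(Y_{J-1})\le\ell\big(\mathsf h(0.1)+0.1\log2\big)<0.395\,\ell.$$
Subtracting from $(\ell-1)\log2$ gives the lower bound.

With stamps, use the posterior plan. Let $A\ne\varnothing$ and $i=\max A$. The state at time $i$ now determines $S_1,\dots,S_i$, so the derivation of (12) gives
$$H(p)-C(A)\le\ell(\delta_1+\dots+\delta_{i+1})\log2-H(S_1,\dots,S_i).$$
We bound the right side in three cases.

- For $i=0$, it equals $\ell\delta_1\log2$.
- For $1\le i\le J-2$, it is at most $\ell i\delta_1\big(2\log2-\log(1/\delta_1)\big)\le0$.
- For $i=J-1$, it equals $\ell\big(\log2-\mathsf h(0.1)-0.1\log(J-1)\big)$, which is negative for $J\ge41$.

Since $C(\varnothing)=H(p)$, this proves Proposition 4. ∎
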